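# The Optimal Step Size for Continuous Variable Hamiltonian Learning at the Heisenberg Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Known Heisenberg-limited protocols for generic continuous-variable (CV) Hamiltonians use control at a rate polynomial in the inverse precision $1/\epsilon$. We determine the required rate when pulses are ideal and all evolution times are multiples of a step $\tau$. Consider $m$ modes with known terms of fixed order at most $d$, where $d\ge3$, bounded coefficients, and boundedly many terms per mode. If $1/\tau\ge C\log^{(d-2)/2}(m/\epsilon)$, general pulses learn all coefficients at the Heisenberg limit, for every self-adjoint realization of the Hamiltonian. In the worst case over terms and realizations, this rate is optimal up to the constant. Below it, no protocol with bounded time and photon number succeeds on $m\ge2$ modes, however large the bounds. If the polynomial form is promised only up to a finite, arbitrarily large photon number, different coefficients can even give exactly the same $e^{-i\tau H}$. For fixed $m$, periodic phase rotations and qubit-controlled displacements reach the Heisenberg limit at rate $O(\log^{d/2}(1/\epsilon))$.

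## 1. Introduction

Calibrating a bosonic device means estimating the coefficients of its Hamiltonian. The Heisenberg limit, total evolution time $T=O(1/\epsilon)$, is the benchmark for this task. Protocols that attain it must also control the system while it evolves, and the speed of that control is limited in any experiment.

The Displacement-Random Unitary Transformation (D-RUT) of Huang, Zhang and Luo [1] shows the difficulty. It interleaves short evolutions with random phase rotations about a coherent state, and its guarantee is for sufficiently many Trotter steps. A step of length $\tau$ removes a fraction of order $\tau^2$ of the probe population, so an experiment of length $1/\epsilon$ calls for $\tau=O(\epsilon)$. For local qubit Hamiltonians, a constant step suffices at every precision [5].

We ask how small the step must be for bosons. Our contributions are as follows.

- **Polylogarithmic rate.** With general pulses, the rate $1/\tau=O(\log^{(d-2)/2}(m/\epsilon))$ suffices for Heisenberg-limited learning of order-$d$ Hamiltonians with boundedly many known terms per mode. Nothing is assumed about photon-number growth.

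- **A matching precision floor.** In the worst case over realizations, a rate smaller by a constant factor makes learning impossible in any bounded time with bounded photon number. For fixed $m\ge2$, a small step $\tau$ therefore has a precision floor $\exp(-\Theta(\tau^{-2/(d-2)}))$. The hard instances are built from the higher-order squeezer $b^d+b^{\dagger d}$, which has many self-adjoint realizations.

- **A periodic replacement for D-RUT.** For fixed $m$, repeating one fixed rotation in place of the random ones lowers the rate to $O(\log^{d/2}(1/\epsilon))$. This is within one logarithm of optimal.

## 2. Related Work

Li et al. [2] reached the Heisenberg limit for Bose–Hubbard models using random unitaries. Möbus et al. [3] treated general low-intersection Hamiltonians in time $O(\epsilon^{-1}\log(m/\delta))$, using engineered dissipation of strength $O(m^2\epsilon^{-1}\log^{2d+1/2}(1/\epsilon))$. They asked for the optimal strength. We answer the corresponding question for pulsed control.

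For qubits, precision-independent control was obtained by cancelling the current estimate [4, 5]; see also [6]. Shin and Tong [7] use the same fixed-step model as we do and read coefficients from engineered eigenphases. Static-field protocols [9, 10] invert a nonlinear map from coefficients to frequencies. Section 5 borrows the cancellation idea, and Section 7 borrows the other two.

Zhou and Gong [8] showed that bounded Hamiltonians alias once $\tau\|H\|$ is of order one. Unboundedness alone does not give our lower bound, because moving eigenvalues by $2\pi/\tau$ generally destroys the polynomial form.

Nagel [11] connected $b^d+b^{\dagger d}$ to an indeterminate moment problem, and its self-adjoint extensions are classified in [12]. Many polynomials in current use have several realizations or none [13]. Our lower bound constructs realizations of two *different* polynomials with the same time step. It uses classical devices: Bernstein–Szegő approximation, a Dombrowski-type identity and Ingham's kernels [18]. An analogous exponent appears in the cost of fast controls for one-dimensional equations [19].

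## 3. Preliminary

Let $\mathcal F$ be the Fock space of $m$ modes, $N_i=b_i^\dagger b_i$ and $N=\sum_iN_i$. Let $\Pi_K$ project onto states with at most $K$ photons in each mode. Fix $d\ge3$ and consider
$$P(g)=\sum_a g_aW_a,\qquad g_a\in[-1,1].\tag{1}$$
The $W_a$ are known, linearly independent terms. Each has the form $(b^\dagger)^{\mathbf p}b^{\mathbf p}$, $(b^\dagger)^{\mathbf p}b^{\mathbf q}+\text{h.c.}$ or $i(b^\dagger)^{\mathbf p}b^{\mathbf q}+\text{h.c.}$, with order between $1$ and $d$. The support of $W_a$ is $S_a$, and each mode lies in at most $\mathfrak d$ supports. For fixed $m$ this covers both model classes of [1], up to scale and an additive constant.

A polynomial need not determine a unitary evolution. A **realization of $P(g)$ with cutoff $M\in\mathbb N\cup\{\infty\}$** is a self-adjoint operator $H$ on $\mathcal F$ that acts as $P(g)$ on every Fock state with at most $M$ photons per mode. For $M=\infty$ these are the self-adjoint extensions of the polynomial. Finite $M$ describes a device that follows the model exactly up to $M$ photons.

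A **protocol with step $\tau$** interleaves uses of $U=e^{-i\tau H}$ with pulses, which are ideal, instantaneous operations on the modes and ancillas. It may be adaptive. Its total evolution time $T$ is $\tau$ times the number of steps. It **learns with cutoff $M$** if it outputs $\hat g$ with $\|\hat g-g\|_\infty\le\epsilon$ with probability at least $1-\delta$, for every $g$ and every realization with cutoff $M$.

Throughout, $0<\tau\le1$, $0<\epsilon<1/4$ and $0<\delta\le1/3$. Positive constants $c,C$ depend only on $d$ and $\mathfrak d$ and may change from line to line. We often use Duhamel's inequality: for a $C^1$ path $\varphi$ in a finite-dimensional subspace of the domain of $H$,
$$\|e^{-i\tau H}\varphi(0)-\varphi(\tau)\|\le\int_0^\tau\|(i\partial_t-H)\varphi(t)\|\,dt.\tag{2}$$

## 4. Main Results

**Theorem 4.1.** *Suppose that $C\log(m/\epsilon)\le M\le\infty$ and*
$$1/\tau\ge C\log^{(d-2)/2}(m/\epsilon).$$
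*Then a protocol with step $\tau$ learns (1) with cutoff $M$, and satisfies:*

1. ***Heisenberg-limited scaling:*** $T=O(\epsilon^{-1}\log(m/\delta))$.
2. ***Bounded probes:*** *every step starts with at most $d$ photons per mode.*

This protocol uses non-Gaussian multi-mode pulses, whose implementation cost is not counted. The next theorem shows that no choice of pulses improves its rate.

**Theorem 4.2.** *Suppose that the terms include $b_i^d+b_i^{\dagger d}$ and $N_i$ for every mode, and that*
$$1/\tau\le c\log^{(d-2)/2}(m/\epsilon).$$

1. ***Finite cutoff:*** *There are $g,g'$ with $\|g-g'\|_\infty>2\epsilon$ that have, for every finite $M$, bounded realizations with $e^{-i\tau H}=e^{-i\tau H'}$. Hence no protocol with step $\tau$ learns with any finite cutoff.*
2. ***No cutoff:*** *Let $m\ge2$. For all $K\in\mathbb N$ and $\xi>0$ there are $g,g'$ with $\|g-g'\|_\infty>2\epsilon$ and realizations with $M=\infty$ such that $\|(e^{-i\tau H}-e^{-i\tau H'})\Pi_K\|\le\xi$. Hence no protocol with step $\tau$ learns with $M=\infty$ if its total time, and its mean photon number at the start of each step, have finite bounds independent of $H$.*

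For few modes, simple pulses are nearly optimal.

**Theorem 4.3.** *Fix $m$, and let constants also depend on $m$. Suppose that $C\log(1/\epsilon)\le M\le\infty$ and $1/\tau\ge C\log^{d/2}(1/\epsilon)$. Then a non-adaptive protocol with step $\tau$ learns (1) with cutoff $M$, and satisfies:*

1. ***Heisenberg-limited scaling:*** $T=O(\epsilon^{-1}\log(1/\delta))$.
2. ***Simple control:*** *it uses only the vacuum, one ancilla qubit, phase rotations and qubit-controlled displacements.*
3. ***Robustness:*** *it tolerates errors in the initial state and final measurement that change each outcome probability by at most a small constant.*

**Table 1.** Control used to reach the Heisenberg limit. The rate for [1] is the estimate from Section 1.

| Protocol | Control | Rate |
|---|---|---|
| D-RUT [1], fixed $m$ | displacements, random rotations | order $1/\epsilon$ |
| Möbus et al. [3] | multi-photon dissipation | $\tilde O(m^2/\epsilon)$ |
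| Theorem 4.3, fixed $m$ | displacements, one fixed rotation | $O(\log^{d/2}(1/\epsilon))$ |
| Theorems 4.1 and 4.2 | general pulses | $\Theta(\log^{(d-2)/2}(m/\epsilon))$ |

## 5. Learning Multi-Mode Hamiltonians

We prove Theorem 4.1. Each step acts on a fresh few-photon probe, and phases accumulate on ancilla qubits. Photon growth then needs to be controlled for one step only.

### 5.1 Expansion of a Single Step

Let $P_K(u)=\Pi_KP(u)\Pi_K$ with $K\ge4d$. Call a unit vector *low* if it has at most $d$ photons in each mode.

**Lemma 5.1.** *Let $\psi,\psi'$ be low. Let $O$ act on at most $d$ truncated modes, have norm at most one, and raise each photon number by at most $d$. Let $f_k$ be the homogeneous part of degree $k\ge1$ of*
$$f(u,v)=\langle\psi'|e^{iP_K(u)}e^{iP_K(v)}\,O\,e^{-iP_K(v)}e^{-iP_K(u)}|\psi\rangle .$$
*For complex $u,v$ with $\|u\|_\infty,\|v\|_\infty\le t$, we have $|f_k(u,v)|\le\big(Ct\min(k,K)^{d/2-1}\big)^k$.*

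The proof is in Appendix A. Set $K=\lceil C\log(m/\epsilon)\rceil$. By the hypotheses of the theorem, we may assume that $K\le M$ and that $\zeta=\tau K^{d/2-1}$ is below any fixed constant.

Apply the lemma with $\psi'=\psi$, $v=0$ and $O$ the projector onto $N_i>K-d$. Each term raises $N_i$ by at most $d$, so $f_k=0$ for $k<K/d$. Thus for $t\le\tau$, the state $e^{-itP_K(g)}\psi$ has $N_i>K-d$ with probability at most $2(C\zeta)^{K/d}\le e^{-4K}$.

Only these components contribute to $(1-\Pi_K)P(g)e^{-itP_K(g)}\psi$, whose norm is therefore at most $CmK^{d/2}e^{-2K}$. By (2), every realization and every low $\psi$ satisfy
$$\|U\psi-e^{-i\tau P_K(g)}\psi\|\le C\tau me^{-K}.\tag{3}$$

### 5.2 Probes

Let $\mathcal H_a$ be the span of the low states on $S_a$. The compressions to $\mathcal H_a$ of the terms supported within $S_a$ are linearly independent. Indeed, $(b^\dagger)^{\mathbf p}b^{\mathbf q}$ is a nonzero multiple of $|\mathbf p\rangle\langle\mathbf q|$ plus matrix units at higher occupations. Some Hermitian operator on $\mathcal H_a$ therefore has trace pairing one with $W_a$ and zero with the other such terms.

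Diagonalizing it gives $O(1)$ unit vectors $\phi_{a,l}$ and real weights $c_{a,l}$ such that, for all $x$,
$$x_a=\sum_lc_{a,l}\,\ell_{a,l}(x),\qquad \ell_{a,l}(x)=\langle\phi_{a,l}|P(x)|\phi_{a,l}\rangle.\tag{4}$$
Here all other modes are in the vacuum, so terms not supported within $S_a$ vanish by normal ordering. Only finitely many local configurations occur, so $\sum_l|c_{a,l}|\le C$ and $|\ell_{a,l}(x)|\le C\|x\|_\infty$.

Color the terms with $O(1)$ colors so that no term overlaps two terms of the same color. For a given $l$, let $X_a$ be a unitary on $S_a$ that maps the vacuum to $\phi_{a,l}$ and is the identity on $\mathcal H_a^\perp$.

> **Algorithm 1.** One refinement round.
>
> **Input:** $\hat g$ with $\|\hat g\|_\infty\le1$ and $\|g-\hat g\|_\infty\le\Delta\le1$.
>
> For each color and each $l$, repeat the following experiment.
> 1. Prepare a qubit in $|+\rangle$ for each term $a$ of that color.
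> 2. Run $L=\lceil c_1/(\tau\Delta)\rceil$ cycles. In each, reset the modes to the vacuum. Then apply the qubit-controlled $X_a$, one step $U$, the pulse $e^{i\tau P_K(\hat g)}$, and the qubit-controlled $X_a^\dagger$.
> 3. Measure Pauli $Y$ on every qubit.
>
> Estimate $\ell_{a,l}(g-\hat g)$ from the means, update $\hat g$ by (4), and clip it to $[-1,1]$.

### 5.3 Coefficient Recovery

For a bit string $s$ on the qubits, let $\psi_s=\prod_aX_a^{s_a}|\mathrm{vac}\rangle$. Suppose $s_a=0$, and let $s'$ be $s$ with that bit flipped. One cycle multiplies the $(s',s)$ entry of the qubit density matrix by the overlap $\chi_s$ of the two discarded mode states. By (3),
$$\chi_s=f(\tau g,-\tau\hat g)+O(\tau me^{-K}),$$
where $f$ is the function of Lemma 5.1 with $O=X_a^\dagger$, $\psi'=\psi_s$ and $\psi=\psi_{s'}$.

We have $f_0=1$. The coloring gives
$$f_1(u,v)=i\langle\psi_s|P(u+v)|\psi_s\rangle-i\langle\psi_{s'}|P(u+v)|\psi_{s'}\rangle=-i\ell_{a,l}(u+v).$$
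For arguments bounded by $2\tau$, the remainder $r=f-f_0-f_1$ satisfies
$$|r|\le\sum_{k\ge2}C\tau^2k^{d-2}(C\zeta)^{k-2}\le C\tau^2 .$$
It vanishes when $u=-v$. Apply Schwarz's lemma on the unit disc to $z\mapsto r(\tau\hat g+z\tau(g-\hat g)/\Delta,-\tau\hat g)$, at $z=\Delta$. This gives $|r(\tau g,-\tau\hat g)|\le C\tau^2\Delta$. Writing $\ell=\ell_{a,l}(g-\hat g)$ and using $|\chi_s|\le1$, we obtain, uniformly in $s$,
$$\chi_s^L=e^{-iL\tau\ell}+O\big(\tau+me^{-K}/\Delta\big).\tag{5}$$

The mean of $Y$ on qubit $a$ is the average of $\operatorname{Im}\chi_s^L$ over $s$. Choose $c_1$ small and $\tau\le c_1$, so that $c_1\le L\tau\Delta\le2c_1$ and $|L\tau\ell|\le1$. For $\Delta\ge\epsilon$, the constants in the theorem make the error in (5) smaller than any fixed constant.

By Hoeffding's inequality, $O(\log(m/\delta'))$ repetitions then determine every $\ell$ to within a small constant times $\Delta$, except with probability $\delta'$. By (4), the new error is at most $\Delta/2$.

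Start from $\hat g=0$ and put $J=\lceil\log_2(1/\epsilon)\rceil$. In round $j=0,\dots,J-1$, take $\Delta=2^{-j}$ and $\delta'=2^{j-J}\delta$. The total failure probability is at most $\delta$, and
$$T\le C\sum_{j<J}2^j\big(\log(m/\delta)+J-j\big)=O(\epsilon^{-1}\log(m/\delta)).$$
Every probe is low. This proves Theorem 4.1. ∎

## 6. The Precision Floor

We prove Theorem 4.2. Write $A=b^d+b^{\dagger d}$, $\gamma=2/d$, $\Omega=2\pi/\tau$ and $\langle E\rangle=1+|E|$. For a large constant $C_0$, put
$$\eta_\tau=\exp\big(-C_0\tau^{-2/(d-2)}\big)\le1/2 .$$

**Proposition 6.1.** *Let $\eta,\sigma\in[0,\eta_\tau]$ and $\lambda=1-\eta$. On some separable Hilbert space containing the one-mode Fock space, $A$ and $\lambda A+\sigma$ have self-adjoint extensions with $e^{-i\tau H}=e^{-i\tau H'}$. For every finite $M$, they also have bounded realizations on Fock space with this property.*

The step $U$ sees energies only modulo $\Omega$. We will move spectral weight between energies in a way that preserves both $U$ and every moment.

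### 6.1 A Regular Spectral Density

Fix $r\in\{0,\dots,d-1\}$. On the states $e_k=|r+dk\rangle$,
$$Ae_k=\alpha_ke_{k+1}+\alpha_{k-1}e_{k-1},\qquad\alpha_k^2=\prod_{j=1}^d(dk+r+j).$$
Define polynomials by $p_{-1}=0$, $p_0=1$ and $Ep_k=\alpha_kp_{k+1}+\alpha_{k-1}p_{k-1}$.

**Lemma 6.2.** *The $p_k$ are orthonormal for a positive density $\rho$ on $\mathbb R$ such that, with $\gamma'=(1-\gamma)^2$,*
$$\left|\frac{\rho(E+t)}{\rho(E)}-1\right|\le C|t|\,\langle E\rangle^{-\gamma'}e^{C|t|^\gamma}\qquad(E,t\in\mathbb R).\tag{6}$$

The proof is in Appendix B. All moments of $\rho$ are finite, so (6) implies that $\rho$ decays faster than every power.

### 6.2 Moving the Spectrum

For an integer $n\ge1$, put $t_l=\frac1{2n}\min\{1,(n/l)^{1/\gamma}\}$ and
$$h(u)=\prod_{l\ge1}\frac{\sin t_lu}{t_lu},\qquad\kappa(u)=\frac{\sin\pi u}{\pi u}\,h(u).$$
If $|u|\ge2en$, then at least $\lfloor n(|u|/2en)^\gamma\rfloor$ factors have $t_l|u|\ge e$. Hence, for all real $u$,
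$$|h(u)|\le\exp\big(n-n^{1-\gamma}(|u|/2e)^\gamma\big).\tag{7}$$

Since $\sum_lt_l\le3/2$, the Fourier transform of $\kappa$ is $\mathbf 1_{[-\pi,\pi]}$ convolved with a probability measure on $[-3/2,3/2]$. It equals one near zero and is supported inside $(-2\pi,2\pi)$. Poisson summation gives, for every real $y$ and every polynomial $f$,
$$\sum_{u\in y+\mathbb Z}\kappa(u)f(u)=f(0),\qquad\lambda\sum_{u\in y+\mathbb Z}\kappa(\lambda u)=1.\tag{8}$$
Define
$$\tilde\rho(E)=\lambda\sum_{u\in y+\mathbb Z}\kappa(\lambda u)\,\rho(E+\Omega u),\qquad y=\frac{\sigma-\eta E}{\Omega}.$$

**Positivity.** By (6) and the second identity in (8),
$$\left|\frac{\tilde\rho(E)}{\rho(E)}-1\right|\le C\Omega\,\langle E\rangle^{-\gamma'}\sum_{u\in y+\mathbb Z}|\sin\pi\lambda u|\,|h(\lambda u)|\,e^{C(\Omega|u|)^\gamma}.$$
We have $|\sin\pi\lambda u|\le|\sin\pi y|+\pi\eta|u|$ and $|\sin\pi y|\le((\eta+\sigma)\langle E\rangle)^{\gamma'}$. Therefore
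$$\langle E\rangle^{-\gamma'}|\sin\pi\lambda u|\le\pi(\eta+\sigma)^{\gamma'}(1+|u|).$$

Choose $n=\lceil C'\Omega^{\gamma/(1-\gamma)}\rceil$ with $C'$ large. Since $\lambda\ge1/2$, (7) gives $|h(\lambda u)|e^{C(\Omega|u|)^\gamma}\le e^{n-|u|^\gamma}$. Thus
$$|\tilde\rho(E)/\rho(E)-1|\le C\Omega e^n(\eta+\sigma)^{\gamma'}.$$
Because $\gamma/(1-\gamma)=2/(d-2)$, this is at most $1/2$ when $C_0$ is large. So $\tilde\rho>0$.

**Moments.** For $x\in[0,\Omega)$ and $j\in\mathbb Z$, let $E_j=x+j\Omega$ and $E_j'=(E_j-\sigma)/\lambda$. Define positive measures
$$\mu_x=\sum_j\rho(E_j)\delta_{E_j},\qquad\mu_x'=\lambda^{-1}\sum_j\tilde\rho(E_j')\delta_{E_j'}.$$
The weight of $\mu'_x$ at $E_j'$ equals $\sum_l\kappa(\lambda(E_j'-E_l)/\Omega)\rho(E_l)$. The first identity in (8) gives
$$\sum_j\kappa\big(\lambda(E_j'-E_l)/\Omega\big)f(E_j')=f(E_l).$$
Multiply by $\rho(E_l)$ and sum over $l$; the double sum converges absolutely. We conclude that $\mu_x$ and $\mu'_x$ have the same moments.

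### 6.3 Proof of Proposition 6.1

Let $\mu=\int\mu_x\,dx=\rho\,dE$ and $\mu'=\int\mu'_x\,dx$. Let $B$ be multiplication by $E$ on $L^2(\mu)$, and let $B'$ be multiplication by $\lambda E+\sigma$ on $L^2(\mu')$. The $p_k$ are orthonormal in both spaces. When $p_k$ is identified with $e_k$, the operators $B$ and $B'$ extend this block of $A$ and of $\lambda A+\sigma$.

Put $V=e^{-i\tau B}$ and $V'=e^{-i\tau B'}$. They act as the same scalar $e^{-i\tau x}$ on the supports of $\mu_x$ and $\mu_x'$, respectively. Since these measures have equal moments,
$$\langle p_j,V^np_k\rangle_\mu=\langle p_j,V'^np_k\rangle_{\mu'}\qquad(n\in\mathbb Z).$$
Hence $V^np_k\mapsto V'^np_k$ identifies the two closed spans with one space $\mathcal M$. This space reduces both unitaries, and they agree on it.

Write $L^2(\mu)=\mathcal M\oplus\mathcal C$ and $L^2(\mu')=\mathcal M\oplus\mathcal C'$. On $\mathcal M\oplus\mathcal C\oplus\mathcal C'$, set
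$$H=B\oplus\tfrac i\tau\log(V'|_{\mathcal C'}),\qquad H'=B'\oplus\tfrac i\tau\log(V|_{\mathcal C}).$$
Both have time step $V|_{\mathcal M}\oplus V|_{\mathcal C}\oplus V'|_{\mathcal C'}$. The direct sum over $r$ proves the first claim.

For finite $M$ we use the Richter–Tchakaloff theorem [16]: the integrals of finitely many integrable functions are reproduced by a finitely supported positive measure. Apply it to $dx$ and the functions $x\mapsto\int E^l\,d\mu_x$ for $l\le2M+2$. Then apply it to each selected $\mu_x$ and $\mu_x'$, on its own lattice, with the same powers.

The construction above, with $p_0,\dots,p_{M+1}$, now takes place in finite dimension. Identify the additional dimensions with unused Fock states, and set both operators to zero on the rest. ∎

### 6.4 Proof of Theorem 4.2

One of $\log(1/\epsilon)$ and $\log m$ is at least $\frac12(c\tau)^{-2/(d-2)}$. For small $c$, either $3\epsilon\le\eta_\tau$ or $m-2\ge\Omega/\eta_\tau$. In each case we alias
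$$P=\sum_{i\le q}A_i\qquad\text{and}\qquad P'=\lambda P+\theta N_{q+1}.\tag{9}$$

In the first case, take $q=1$, $\lambda=1-3\epsilon$ and $\theta=0$, and apply Proposition 6.1 with $\sigma=0$.

In the second case, take $q=m-2$, $\lambda=1$ and $\sigma=\Omega/q$. Let $\theta\in[1/2,1]$ be an integer multiple of $\sigma$. Let $G,G'$ be the operators of Proposition 6.1 for $A$ and $A+\sigma$. For each $n\ge0$, choose $0\le j_n<q$ with $\theta n-j_n\sigma\in\Omega\mathbb Z$. Put $H=\sum_{i\le q}G_i$, and on the sector $N_{q+1}=n$ put
$$H'=\sum_{i\le j_n}G_i'+\sum_{j_n<i\le q}G_i+(\theta n-j_n\sigma).$$
Then $H'$ acts as $P+\theta N_{q+1}$ on Fock states within the cutoff, and $e^{-i\tau H'}=e^{-i\tau H}$. For finite $M$, set $H'=H$ on the sectors $n>M$ to keep it bounded.

In both cases the coefficients differ by more than $2\epsilon$, which proves part 1. The same formulas give exact aliasing with no cutoff on a larger Hilbert space. Appendix C transfers this to Fock space and obtains the estimate in part 2.

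For the consequence in part 2, consider a purified protocol with at most $L$ steps and mean photon number at most $\bar n$. Markov's inequality bounds the norm of the component outside $\Pi_K$ by $\sqrt{\bar n/K}$. Replacing the steps one at a time, the final states under $H$ and $H'$ differ by at most $L(\xi+2\sqrt{\bar n/K})$. This can be made smaller than $1/3$, whereas the two success events are disjoint. ∎

## 7. Learning via Periodic Displacements and Rotations

We prove Theorem 4.3. Let $K=\lceil C\log(1/\epsilon)\rceil\le M$ and $\zeta=\tau K^{d/2}$. By grouping steps, we may assume $c/2\le\zeta\le c$ for a small constant $c$.

### 7.1 The Periodic Sequence

Let $D(\beta)$ be the displacement operator. As in [1, 3], we use the response $\mathsf C(\beta;g)=\langle\beta|P(g)|\beta\rangle$. The polynomials $\langle\beta|W_a|\beta\rangle$ are linearly independent, so we can fix finitely many $\beta$ for which $\mathsf C:g\mapsto(\mathsf C(\beta;g))_\beta$ is invertible. Define
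$$R=e^{-i\pi N/K},\qquad F_\beta=R\,D(\beta)^\dagger\,U\,D(\beta).$$
Start from $|+\rangle|\mathrm{vac}\rangle$ and apply this sequence $L$ times, with only the displacements controlled by the qubit. Then
$$\langle X+iY\rangle=\langle\mathrm{vac}|F_0^{-L}F_\beta^L|\mathrm{vac}\rangle.\tag{10}$$

Let $\Gamma$ project onto $N\le K$. On its range, put $V=\Gamma D(\beta)^\dagger P(g)D(\beta)\Gamma$ and $\tilde V=e^NVe^{-N}$, allowing complex $g$ with $\|g\|_\infty\le2$. The operator $\tilde V$ is the compression of an order-$d$ polynomial with bounded coefficients. Hence
$$\|\tau\tilde V\|\le C\zeta,\qquad\|(e^{-i\tau\tilde V}-1)(N+1)^{-1}\|\le C\zeta/K.$$

On the circle $|z-1|=1/K$, we have $|z-e^{-i\pi n/K}|\ge(n+1)/(2K)$ for $0\le n\le K$. Therefore $\|(e^{-i\tau\tilde V}-1)(z-R)^{-1}\|\le C\zeta$. By the Neumann series, the Riesz projection of $Re^{-i\tau\tilde V}$ for this circle is within $C\zeta$ of the vacuum projector.

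There is thus a simple eigenvalue $z_\beta(g)$, analytic in $g$, with an eigenvector $\tilde\psi=|\mathrm{vac}\rangle+O(\zeta)$ normalized by $\langle\mathrm{vac}|\tilde\psi\rangle=1$. Since $\|\tilde V^\dagger|\mathrm{vac}\rangle\|\le C$,
$$z_\beta=\langle\mathrm{vac}|e^{-i\tau\tilde V}|\tilde\psi\rangle=1-i\tau\mathsf C(\beta;g)+O(\tau\zeta).$$
So $z_\beta=e^{-i\tau E_\beta}$ with $E_\beta(g)=\mathsf C(\beta;g)+O(\zeta)$.

### 7.2 Measurement via Robust Phase Estimation

Now let $g$ be real. Then $\psi=e^{-N}\tilde\psi$ is an eigenvector of the unitary $Re^{-i\tau V}$, and $E_\beta$ is real. For $t\le\tau$ we have $\|e^Ne^{-itV}\psi\|\le2$. Hence $\varphi(t)=D(\beta)e^{-itV}\psi$ satisfies
$$\|(i\partial_t-P(g))\varphi\|\le CK^{d/2}e^{-K}.$$

The operator $e^{N/2}D(\beta)e^{-N}$ is bounded. To see this, expand $D(\beta)$ in normal order and use that a product of $k$ ladder operators times $e^{-N/2}$ has norm at most $C^k\sqrt{k!}$. It follows that
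$$\|(1-\Gamma)\varphi\|\le Ce^{-K/2},\qquad\|[\Gamma,P(g)]\varphi\|\le CK^{d/2}e^{-K/2}.$$

Applying (2) to $\Gamma\varphi$ gives $\|F_\beta\psi-z_\beta\psi\|\le Ce^{-K/2}$. The signal (10) therefore equals
$$e^{-iL\tau y_\beta(g)}+O(\zeta+Le^{-K/2}),\qquad y_\beta=E_\beta-E_0 .$$
The error is a small constant for all $L\le C/(\tau\epsilon)$.

Following [15], take $L=2^j$ for $0\le j\le J$, where $2^J\tau=\Theta(1/\epsilon)$, with $O(\log(1/\delta)+J-j)$ repetitions in each basis. Except with probability $\delta$, all the phases $2^j\tau y_\beta$ are found modulo $2\pi$ with error below $\pi/3$. A further small constant bias does not affect this. Since $|\tau y_\beta|<1$, successive unwrapping gives estimates $\hat y_\beta$ with error at most $\pi/(3\cdot2^J\tau)$. The total time is $O(\epsilon^{-1}\log(1/\delta))$.

### 7.3 Coefficient Recovery

The function $r(g)=y(g)-\mathsf Cg$ is computable from matrices of dimension $O(K^m)$. It is analytic and $O(\zeta)$ for $\|g\|_\infty\le2$. By Cauchy's estimate, $\mathsf C^{-1}r$ is $\frac12$-Lipschitz on the unit cube.

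Hence $x\mapsto\mathsf C^{-1}(\hat y-r(x))$, followed by clipping to the cube, is a contraction. Its fixed point $\hat g$ satisfies $\|\hat g-g\|_\infty\le2\|\mathsf C^{-1}(\hat y-y(g))\|_\infty$. This is at most $\epsilon$ when $2^J\tau\epsilon$ is a large enough constant. ∎

## 8. Conclusion

For the model (1) with ideal pulses on a fixed time grid, the worst-case control rate needed for the Heisenberg limit is $\Theta(\log^{(d-2)/2}(m/\epsilon))$. At a lower rate, more evolution time does not help.

The lower bound uses the freedom in the dynamics at arbitrarily high photon number, and its dependence on $m$ uses couplings between distant modes there. It does not cover incommensurate evolution times, or the promise that $H$ is exactly an essentially self-adjoint polynomial. Whether a floor persists under that promise is open, as is the remaining logarithm in Theorem 4.3.

## Appendix A. Proof of Lemma 5.1

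We use a cluster expansion as in [14], keeping track of photon numbers. Expand $f_k$ into $k$-fold nested commutators of truncated terms with $O$. Each sequence of $k$ terms has a coefficient of modulus at most $t^k\sum_{j+l=k}1/(j!\,l!)=(2t)^k/k!$.

A commutator vanishes unless its terms form a connected set together with $O$. The overlap graph has bounded degree, so there are at most $C^k$ such multisets. A multiset with multiplicities $\mu_a$ has $k!/\prod_a\mu_a!$ orderings, and each commutator expands into $2^k$ products.

For $a$ in the multiset, let $\nu_a=\sum_{a':S_{a'}\cap S_a\ne\emptyset}\mu_{a'}$. Then $1\le\nu_a\le k$ and $\sum_a\nu_a\le Ck$. While a product is applied to $\psi$, each mode of $S_a$ holds at most $\min(K,2d+d\nu_a)$ photons. Each factor $W_a$ therefore contributes at most $C\min(K,\nu_a)^{d/2}$ to the norm. One multiset contributes at most
$$(Ct)^k\prod_a\frac{\min(K,\nu_a)^{d\mu_a/2}}{\mu_a!}\le\big(Ct\min(K,k)^{d/2-1}\big)^k\prod_a\frac{\nu_a^{\mu_a}}{\mu_a!}.$$
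The last product is at most $\prod_ae^{\nu_a}\le e^{Ck}$. Summing over multisets proves the lemma. ∎

## Appendix B. Proof of Lemma 6.2

### B.1 Normalization

Let $G(x)=\Gamma(\frac{x+1}2)/\Gamma(\frac x2)$, with $\Gamma$ the gamma function, and put
$$w_k=(2d)^{d/2}\prod_{j=1}^dG\Big(k+\frac{r+j}d\Big).$$
Since $G(x)G(x+1)=x/2$, we have $w_kw_{k+1}=\alpha_k^2$. The function $1/G$ is proportional to a beta integral, so $G$ is log-concave. Thus $(G(x+1)/G(x))^2\ge G(x+2)/G(x)=1+1/x$. It follows that $w_k\le\alpha_k\le w_{k+1}$ and
$$w_k\asymp(k+1)^{d/2},\qquad w_{k+1}-w_k\ge c(k+1)^{d/2-1}.\tag{11}$$

Put $v_k=\sqrt{w_k}\,p_k$, $v_{-1}=0$ and $s_k=|v_k|^2+|v_{k+1}|^2$. The recurrence becomes $Ev_k=w_k(v_{k+1}+v_{k-1})$. Hence, for all complex $E$,
$$(1+|E|/w_k)^{-2}\le s_k/s_{k-1}\le(1+|E|/w_k)^2.\tag{12}$$
Since $d\ge3$, the sum $\sum_k1/w_k$ is finite. So $s_k$ converges locally uniformly to a positive limit, and $\sum_k|p_k(E)|^2<\infty$.

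### B.2 Absorbing Truncations

Let $Z$ be the compression of $A$ to $e_0,\dots,e_n$, minus $iw_ne_ne_n^\dagger$. With $p=(p_0,\dots,p_n)^T$ and $Q_n=v_{n+1}+iv_n$,
$$(z-Z)p(z)=\sqrt{w_n}\,Q_n(z)e_n .$$
The eigenvalues of $Z$ are therefore the zeros of $Q_n$. At a zero, $\operatorname{Im}z\,\|p\|^2=-w_n|p_n|^2<0$, because $p_n$ and $p_{n+1}$ have no common zero. Plancherel's theorem gives
$$\int_{\mathbb R}\frac{p\,p^\dagger}{|Q_n|^2}\,dE=2\pi\int_0^\infty w_ne^{-iZt}e_ne_n^\dagger e^{iZ^\dagger t}\,dt=\pi I,$$
since the second integrand is $-\frac12\partial_t(e^{-iZt}e^{iZ^\dagger t})$.

Thus $p_0,\dots,p_n$ are orthonormal for $\rho_n=1/(\pi s_n)$. Define $\rho=\lim_n\rho_n$. Each moment of $\rho_n$ is eventually constant in $n$, so uniform integrability shows that all the $p_k$ are orthonormal for $\rho$.

Write the zeros of $Q_n$ as $z_j=x_j-iy_j$. For real $E$, the Christoffel–Darboux formula gives
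$$\Phi(E):=\sum_j\frac{y_j}{|E-z_j|^2}=-\operatorname{Im}\frac{Q_n'(E)}{Q_n(E)}=\frac1{s_n}\sum_{k\le n}p_k^2 .$$

### B.3 Bounding $\Phi$

We claim that
$$\Phi(E)\le C\langle E\rangle^{\gamma-1}\qquad\text{for }|E|\le w_n.\tag{13}$$
For bounded $E$ this follows from (12), so assume that $|E|$ is large.

Let $Y_k=w_ks_k-Ev_kv_{k+1}$. The recurrence gives $Y_0=w_0v_0^2>0$ and
$$Y_{k+1}-Y_k=(w_{k+1}-w_k)s_k.\tag{14}$$
Also $|Y_k-w_ks_k|\le|E|s_k/2$. Together these show that $Y_k/(w_k+|E|/2)$ is nondecreasing and at most $s_k$. Hence
$$Y_k\le(w_k+|E|/2)s_n\qquad(k\le n).\tag{15}$$

Let $k_0\le n$ be the first index with $w_k\ge|E|$, and let $k_1\le k_0$ be the first with $w_k>|E|/2$. Both are of order $|E|^\gamma$.

For $k_0\le k\le n$, (15) gives $s_k\le3s_n$. These indices contribute at most $3\sum_{k\ge k_0}1/w_k\le C|E|^{\gamma-1}$ to $\Phi$.

For $k<k_1$ we have $|v_{k+1}|\ge2|v_k|-|v_{k-1}|$, so $s_k$ is nondecreasing in this range. By (11), (14) and (15),
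$$\sum_{0\le k<k_0}s_k\le2\sum_{\lfloor k_1/2\rfloor\le k<k_0}s_k\le Ck_1^{1-d/2}Y_{k_0}\le C|E|^\gamma s_n .$$
Finally, $p_k^2=v_k(v_{k+1}+v_{k-1})/E$ gives $\sum_{k<k_0}p_k^2\le|E|^{-1}\sum_{0\le k<k_0}s_k$. This proves (13).

### B.4 Counting Zeros

Fix a real $E$ and take $n$ large. Let $\nu(R)$ count the zeros within distance $R$ of $E$. Each contributes at least $\pi/2$ to $\int_{E-2R}^{E+2R}\Phi$. For $R\le w_n/4$, (13) therefore gives
$$\nu(R)\le C\int_{E-2R}^{E+2R}\langle x\rangle^{\gamma-1}dx\le CR^\gamma .$$
The middle expression is less than one for $R\le R_0:=c\langle E\rangle^{1-\gamma}$, so $\nu(R)=0$ there. For $R>w_n/4$ we have $\nu(R)\le n+1\le CR^\gamma$. Thus
$$\log\frac{|Q_n(E+t)|}{|Q_n(E)|}\le\sum_j\log\Big(1+\frac{|t|}{|E-z_j|}\Big)=\int_{R_0}^\infty\frac{\nu(R)\,|t|}{R(R+|t|)}\,dR\le C\min\{|t|^\gamma,|t|\langle E\rangle^{-\gamma'}\}.$$

Let $n\to\infty$, and also exchange $E$ and $E+t$. Since $\langle E\rangle\le\langle E+t\rangle\langle t\rangle$,
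$$\Big|\log\frac{\rho(E+t)}{\rho(E)}\Big|\le C\min\{|t|^\gamma,\,|t|\langle t\rangle\langle E\rangle^{-\gamma'}\}.$$
Now (6) follows from $|e^x-1|\le|x|e^{|x|}$. ∎

## Appendix C. Realizations without a Cutoff

For $m\ge2$, the polynomials (9) do not involve mode $m$. Let $\mathcal F'$ be the Fock space of the other modes. Section 6.4 gives self-adjoint extensions $B,B'$ of $P,P'$ on a separable space $\mathcal F'\oplus\mathcal X$, with $e^{-i\tau B}=e^{-i\tau B'}$. Write $v=v_F\oplus v_X$ for vectors in this space.

For a small $\omega>0$, define on finite combinations of Fock states
$$S=P+\omega N_m,\qquad S'=P'+\lambda\omega N_m .$$
Their coefficients differ by more than $2\epsilon$. We will simulate $\mathcal X$ using high levels of mode $m$.

### C.1 Finite-Dimensional Approximation

Fix $\xi'>0$. Let $|l\rangle$ range over the Fock states of $\mathcal F'$ with at most $K$ photons per mode. The paths $e^{-itB}|l\rangle$, for $0\le t\le\tau$, are $C^1$ in the graph norm of $B$.

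Project them, in the graph inner product, onto a sufficiently large finite-dimensional subspace $\mathcal V$ of the domain that contains every $|l\rangle$. This gives paths $v_l(t)\in\mathcal V$ with
$$v_l(0)=|l\rangle,\qquad\|(i\partial_t-B)v_l\|\le\xi'.$$
Define $\mathcal V'$ and $v_l'$ in the same way for $B'$. By (2), $\|v_l(\tau)-v_l'(\tau)\|\le2\xi'$.

Let $\mathcal X_0\subset\mathcal X$ be a finite-dimensional space containing the $\mathcal X$-components of $\mathcal V$, $B\mathcal V$, $\mathcal V'$ and $B'\mathcal V'$.

### C.2 Auxiliary Levels

We use a standard fact [17, Section 4]. If $\sum_k|p_k(z)|^2<\infty$ for all $z$, then the Jacobi operator has deficiency indices $(1,1)$. Moreover, the spectrum of each self-adjoint extension $J$ is the zero set of a nonzero entire function of exponential type zero.

By Appendix B.1, this applies to the block $r=0$ of $A$. By Jensen's formula, $J$ has $o(x)$ eigenvalues in $[-x,0]$. So for any $R\ge1$ there is a unit interval $I\subset(-\infty,-1]$ at distance at least $R$ from the spectrum of $J$.

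Let $f_E$ be the normalization of $(p_k(E))_k$. For $E\in I$, let $\tilde f_E$ be $(J-E)^{-1}f_E$ with its component along $f_E$ removed. Then
$$(A^*-E)f_E=0,\qquad(A^*-E)\tilde f_E=f_E,\qquad\tilde f_E\perp f_E,\qquad\|\tilde f_E\|\le1/R .$$

Consider an integer $k>K$ with $E=-\omega k\in I$. Let $F_k$ be the product state with $f_E$ in mode $1$, $f_0$ in modes $2,\dots,q$, $|k\rangle$ in mode $m$, and the vacuum elsewhere. Define $\tilde F_k$ by replacing $f_E$ with $\tilde f_E$. Then
$$S^*F_k=S'^*F_k=0,\qquad S^*\tilde F_k=F_k,\qquad S'^*\tilde F_k=\lambda F_k .$$

Choose $\omega\le1/R$ so small that there are at least $(K+1)\dim\mathcal X_0$ such integers. For each $n=0,\dots,K$, let $j_n$ map an orthonormal basis of $\mathcal X_0$ to vectors $F_k$, using each $k$ at most once overall. Let $\tilde j_n$ map the same basis to the corresponding $\tilde F_k$.

### C.3 The Extensions

Define an isometry from $\mathcal F'\oplus\mathcal X_0$ to $\mathcal F$ by $\iota_nv=v_F\otimes|n\rangle+j_nv_X$. For $v\in\mathcal V$, put
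$$\tilde\iota_nv=\iota_nv+\tilde j_n(Bv)_X .$$
Since $B$ extends $P$, we have $P^*v_F=(Bv)_F$. Hence
$$S^*\tilde\iota_nv=\iota_nBv+\omega n\,v_F\otimes|n\rangle.\tag{16}$$

The range of $\tilde j_n$ is orthogonal to that of $\iota_n$. For $u,v\in\mathcal V$, therefore,
$$\langle\tilde\iota_nu,S^*\tilde\iota_nv\rangle=\langle u,Bv\rangle+\omega n\langle u_F,v_F\rangle,$$
which is a Hermitian form. Different values of $n$ use orthogonal sectors. So $S^*$ is symmetric on the sum of the domain of $S$ and the spaces $\tilde\iota_n\mathcal V$.

Both deficiency indices of $S$ are infinite. Indeed, for each level $k$ of mode $m$, replacing $f_E$ by $f_{\pm i-\omega k}$ in the product above gives an eigenvector of $S^*$ with eigenvalue $\pm i$. The indices stay infinite under a finite-dimensional symmetric extension. Our extension thus has a self-adjoint extension $H$ on $\mathcal F$, and $H$ realizes $S$ with $M=\infty$.

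By (16), $\|(i\partial_t-H)\tilde\iota_nv_l\|\le\xi'+O(1/R)$, where the implied constant does not depend on $R$. Also $\tilde\iota_n-\iota_n=O(1/R)$ on $\mathcal V$. By (2),
$$\big\|e^{-i\tau H}|l\rangle|n\rangle-\iota_nv_l(\tau)\big\|\le\xi'+O(1/R).$$

Repeat the construction for $S'$, with $B'$, $\mathcal V'$ and $\tilde j_n/\lambda$, keeping the same isometries $\iota_n$. This gives a realization $H'$ of $S'$ with
$$\big\|(e^{-i\tau H}-e^{-i\tau H'})|l\rangle|n\rangle\big\|\le4\xi'+O(1/R).$$
The finitely many states $|l\rangle|n\rangle$ form an orthonormal basis of the range of $\Pi_K$. Choosing first $\xi'$ small and then $R$ large proves the estimate in Theorem 4.2(2). ∎
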